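\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\title{On the Convergence of mSGD\\ with Momentum Tending to One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum-based stochastic gradient descent (mSGD) is known to converge almost surely on smooth non-convex losses when the momentum coefficient is constant and the step sizes satisfy the Robbins--Monro conditions. We let the momentum coefficient $\alpha_n$ vary with the step size $\eps_n$, possibly tending to one, and find exact conditions for convergence among regular schedules. First, we prove that mSGD converges on every smooth non-negative loss if and only if $\eps_n/(1-\alpha_n)$ satisfies the Robbins--Monro conditions and $\eps_n/(1-\alpha_n)^2$ is bounded. The last condition cannot be dropped even for coercive $C^\infty$ losses of one variable without noise. Moreover, we consider coercive tame losses, such as real-analytic or semi-algebraic ones, and slowly varying schedules with $\eps_n/(1-\alpha_n)^2$ bounded away from zero. Here the exact condition is $\sum_n\eps_n^{3/2}/(1-\alpha_n)<\infty$. It does not involve the {\L}ojasiewicz exponent of the loss, and it admits effective step sizes that are not square summable. Only second moments of the noise are used.
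\end{abstract}

\section{Introduction}

Many learning problems ask for a minimizer of a smooth, possibly non-convex loss $g:\R^N\to\R$ whose gradient can only be estimated. Stochastic gradient descent (SGD) moves the iterate $\theta_n$ against an estimate $G_n=\nabla g(\theta_n)+\zeta_n$, where $\zeta_n$ is noise. Adding the heavy ball term of \citet{Polyak} gives mSGD:
\begin{equation}\label{msgd}
v_n=\alpha_nv_{n-1}+\eps_nG_n,\qquad \theta_{n+1}=\theta_n-v_n .
\end{equation}
The initial values $\theta_1,v_0$ and the \emph{schedule} $\alpha_n\in[0,1)$, $\eps_n>0$ are deterministic.

A user normally keeps the last iterate of a single run, so convergence of a subsequence or of time averages is not enough. \citet[Theorem 1]{Jin} studied the whole sequence for constant $\alpha_n=\alpha$ and decreasing steps with $\sum\eps_n=\infty$ and $\sum\eps_n^2<\infty$. Their conclusion is almost sure convergence to a connected set of stationary points. Many schedules of interest, however, have $\alpha_n\to1$. Gradient averaging with growing memory and the Nesterov-type choice $\alpha_n=1-c/n$ are examples.

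One might expect that it suffices to impose the same two conditions on the effective step size $\eps_n/(1-\alpha_n)$. We show that this rule is not sufficient for smooth losses and not necessary for tame losses, and we find what replaces it. Our contributions are the following.
\begin{itemize}
\item We extend the convergence theorem to time-varying momentum under the loss and noise assumptions of \citet{Jin}. The only new condition concerns the ratio $\eps_n/(1-\alpha_n)^2$. The gradients tend to zero without coercivity, bounded iterates or a Sard-type hypothesis.
\item We prove that these conditions are necessary for every regular schedule. When the ratio is unbounded and the effective step tends to zero, we construct a coercive $C^\infty$ loss on which the noise-free iterates fail to approach the stationary set.
\item For tame losses we prove convergence beyond this threshold under the single condition $\sum\eps_n^{3/2}/(1-\alpha_n)<\infty$, and we prove that this condition is necessary as well.
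\end{itemize}

Section~2 reviews earlier work, Section~3 states the results, and Section~4 concludes. All proofs are in the Appendix.

\section{Related work}

\textbf{Constant momentum:} After \citet{Jin}, almost sure convergence of the gradients under the Robbins--Monro conditions was obtained by \citet{Liu} and \citet{Qiu}. The latter paper also proves convergence to a single point under the {\L}ojasiewicz inequality and a stronger step size condition. These results keep the momentum coefficient fixed.

\textbf{Time-varying momentum:} \citet{Gitman} proved subsequence convergence for momentum tending to zero or to one, and \citet{Sebbouh} treated time-varying momentum for convex losses. \citet{Vidyasagar} gives sufficient conditions for time-varying and possibly random parameters. The closest works are \citet{Gadat} and \citet{Barakat}. Both assume a coercive loss, and both cover schedules for which $\eps_n/(1-\alpha_n)^2$ has a finite positive limit. Theorem~\ref{thm1} removes coercivity in that regime for regular schedules. We know of no earlier necessary and sufficient condition for momentum tending to one.

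These two papers also state convergence for schedules with $\eps_n/(1-\alpha_n)^2\to\infty$, and here our results disagree with the literature. Theorem~3.3 in the arXiv version of \citet{Barakat} asserts convergence to the stationary set for coercive losses whose critical values have empty interior. Their algorithm, with steps $n^{-3/4}$ and damping constant $3/2$, is \eqref{msgd} with a regular schedule satisfying $\eps_n=n^{-3/2}$ and $1-\alpha_n\sim 9/(8n)$. Theorem~\ref{thm2} gives a noise-free counterexample for this schedule, so that statement needs a further hypothesis. \citet{Gadat} use a different discretization, to which our example does not literally apply.

\textbf{Vanishing damping:} The regime $\eps_n/(1-\alpha_n)^2\to\infty$ corresponds to the equation $\ddot x+a(t)\dot x+\nabla g(x)=0$ with $a(t)\to0$, studied by \citet{Cabot}. \citet{Haraux} proved convergence of its bounded solutions under the {\L}ojasiewicz inequality when the decay of $a$ is slow enough in terms of the {\L}ojasiewicz exponent. Such arguments differentiate $\dot x^\top X(x)$, with $X=x-x^*$ for convex losses and $X=\nabla g$ otherwise. We use the same device with a different field $X$. Its construction combines the Lipschitz selection theorem of \citet{FS} with differentiation along definable curves, an idea from \citet{Kurdyka}.

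\section{Main results}

We write $\|\cdot\|$ for the Euclidean norm and $J=\{\theta:\nabla g(\theta)=0\}$. The \emph{memory}, the \emph{effective step size} and the \emph{inertia} of a schedule are
\[
m_n=1+\alpha_{n+1}+\alpha_{n+1}\alpha_{n+2}+\cdots,\qquad \gamma_n=\eps_nm_n,\qquad \rho_n=\eps_nm_n^2 .
\]
We also put $\mu_n=1-\alpha_n$. The results use three definitions.

\begin{definition}\label{defconv}(\textbf{Convergent run})
A run of \eqref{msgd} is convergent if $g(\theta_n)$ has a finite limit, $\nabla g(\theta_n)\to0$, and $\theta_{n+1}-\theta_n\to0$.
\end{definition}

The accumulation points of a bounded sequence with vanishing increments form a compact connected set. Thus a bounded convergent run satisfies $\operatorname{dist}(\theta_n,J^*)\to0$ for a connected set $J^*\subseteq J$, which is the conclusion of \citet{Jin}. A convergent run is bounded if $g$ is coercive or if $\liminf_{\|\theta\|\to\infty}\|\nabla g(\theta)\|>0$. Some such proviso is needed even for constant momentum. For $g(\theta)=1/(1+\theta^2)$, $\theta_1=1$, $v_0=0$ and no noise, the iterates move away from $J=\{0\}$.

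\begin{definition}(\textbf{Regular schedule})
Let $0<\kappa<1$. A schedule is $\kappa$-regular if, for all large $n$,
\[
\Big|\frac1{\mu_n}-\frac1{\mu_{n-1}}\Big|\le\kappa,\qquad
\Big|\sqrt{\frac{\eps_{n-1}}{\eps_n}}-1\Big|\le\kappa\mu_n .
\]
It is regular if it is $\kappa$-regular for some $\kappa<1$.
\end{definition}

No monotonicity is required. Power laws $\mu_n=cn^{-r}$, $\eps_n=c'n^{-q}$ are $\kappa$-regular for every $\kappa$ when $0\le r<1$, and for $\kappa>\max\{1,q/2\}/c$ when $r=1$. For a regular schedule, Lemma~\ref{lemreg} shows that, up to constant factors,
\begin{equation}\label{equiv}
\gamma_n\asymp\frac{\eps_n}{1-\alpha_n},\qquad \rho_n\asymp\frac{\eps_n}{(1-\alpha_n)^2}.
\end{equation}

\begin{definition}(\textbf{Tame loss})
A loss is tame if its restriction to each closed ball is definable in an o-minimal expansion of the real field \citep{Dries}.
\end{definition}

Real-analytic and semi-algebraic functions are tame. So are functions built from semi-algebraic operations, $\exp$ and $\log$.

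\subsection{Convergence of mSGD}

\begin{assum}\label{assg}(\textbf{Loss function assumption})
The loss $g$ is non-negative and differentiable, and $\nabla g$ is $L$-Lipschitz.
\end{assum}

\begin{assum}\label{assn}(\textbf{Noise assumption})
The noise $\zeta_n$ is adapted to a filtration $\{\mathcal F_n\}$, and for some $M>0$,
\[
\E(\zeta_n\mid\mathcal F_{n-1})=0,\qquad \E(\|\zeta_n\|^2\mid\mathcal F_{n-1})\le M\big(1+g(\theta_n)\big).
\]
\end{assum}

These are the loss and noise assumptions of \citet{Jin}, except that independent samples are replaced by martingale differences and $J$ may be empty.

\begin{assum}\label{asss}(\textbf{Schedule assumption})
All $m_n$ are finite, $\sum\gamma_n=\infty$, $\sum\gamma_n^2<\infty$, and one of the following holds:
1) $\rho_n\to0$; \ 2) the schedule is regular and $\sup_n\rho_n<\infty$.
\end{assum}

Case 1) needs no regularity. It contains every schedule with $\sup\alpha_n<1$, $\sum\eps_n=\infty$ and $\sum\eps_n^2<\infty$. The analysis starts from the following stability property.

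\begin{lem}\label{lemstab}
Let $d_n=\alpha_nm_nv_{n-1}$. Under Assumptions~\ref{assg}--\ref{asss}, almost surely $\sup_ng(\theta_n)<\infty$ and $\sum_n\|d_n\|^2/m_n<\infty$.
\end{lem}

\begin{thm}\label{thm1}
Under Assumptions~\ref{assg}--\ref{asss}, for all $\theta_1,v_0\in\R^N$, almost every run of \eqref{msgd} is convergent.
\end{thm}

\subsection{Necessity of the conditions}

Among regular schedules, nothing in Assumption~\ref{asss} can be relaxed.

\begin{thm}\label{thm2}
Fix a regular schedule. Then mSGD is almost surely convergent for all losses and noises satisfying Assumptions~\ref{assg}--\ref{assn} and all initial values if and only if
\begin{equation}\label{iff}
\sum_n\frac{\eps_n}{1-\alpha_n}=\infty,\qquad
\sum_n\frac{\eps_n^2}{(1-\alpha_n)^2}<\infty,\qquad
\sup_n\frac{\eps_n}{(1-\alpha_n)^2}<\infty .
\end{equation}
If \eqref{iff} fails, there is such a problem with $N=1$, a coercive $C^\infty$ loss and independent additive noise for which $\limsup|g'(\theta_n)|>0$ with probability at least $1/2$. If the third condition fails and $\gamma_n\to0$, the noise can be taken to be zero, and the run is bounded.
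\end{thm}

The third condition has a mechanical meaning. The iterate behaves like a ball with friction coefficient of order $\rho_n^{-1/2}$, and a round trip through a well of fixed depth costs energy of the same order. If $\rho_n$ is unbounded, a finite amount of energy pays for infinitely many round trips, provided the ball can wait between them.

\subsection{Convergence of mSGD for tame losses}

The noise-free example in Theorem~\ref{thm2} lets the ball wait at infinitely many critical levels. A tame loss does not allow this, but now the noise can supply the energy. Step $n$ adds energy of order $\eps_n$ on average, which suggests the condition $\sum\eps_n\sqrt{\rho_n}<\infty$. To prove it sufficient, we must show that friction removes energy at a fixed relative rate near any critical level, however degenerate. The following lemma provides this.

\begin{lem}\label{lemfield}
There is a constant $\Lambda$, depending only on $N$, with the following property. Let $f:\R^N\to\R$ be tame with Lipschitz gradient, let $B$ be a closed ball, and let $0<\eta\le1$. For every $e\ne0$ with $|e|$ small enough, there is a $\Lambda$-Lipschitz map $X:\R^N\to\R^N$ with $\|X\|\le\eta$ and
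\[
\big|\nabla f(x)^\top X(x)-e\big|\le2|f(x)-e|+|e|/2\qquad(x\in B).
\]
\end{lem}

\begin{thm}\label{thm3}
There is $\kappa_N\in(0,1/2]$, depending only on $N$, such that the following holds for every $\kappa_N$-regular schedule with $\inf_n\rho_n>0$. If
\begin{equation}\label{tamecond}
\sum_n\frac{\eps_n^{3/2}}{1-\alpha_n}<\infty,
\end{equation}
Assumptions~\ref{assg}--\ref{assn} hold and $g$ is tame, then almost every bounded run of \eqref{msgd} is convergent. If $g$ is also coercive, almost every run is bounded.

If \eqref{tamecond} fails, there is a problem satisfying Assumptions~\ref{assg}--\ref{assn}, with a coercive semi-algebraic loss, for which $\limsup\|\nabla g(\theta_n)\|>0$ with probability at least $1/2$.
\end{thm}

The noise in the last counterexample depends on the past, as Assumption~\ref{assn} permits. For bounded $\rho_n$, the counterexamples in Theorem~\ref{thm2} are semi-algebraic too. We therefore obtain the following classification of power laws.

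\begin{cor}
Let $\alpha_n=1-cn^{-r}$ and $\eps_n=c'n^{-q}$ for large $n$, with $0\le r\le1$ and $q>0$. If $r=1$, assume $c>\max\{1,q/2\}$ in 1) and $c>\max\{1,q/2\}/\kappa_N$ in 2). Under Assumptions~\ref{assg}--\ref{assn}, almost sure convergence is guaranteed
\begin{enumerate}
\item[1)] for all losses exactly when $r+\frac12<q\le r+1$ and $q\ge2r$;
\item[2)] for all coercive tame losses exactly when $\min\{r+\frac12,\frac23(1+r)\}<q\le r+1$.
\end{enumerate}
\end{cor}

For example, take $\alpha_n=1-c/n$ with $c$ large. The Robbins--Monro conditions on the effective step size suggest $3/2<q\le2$. The correct range is $q=2$ for smooth losses and $4/3<q\le2$ for coercive tame losses.

\section{Conclusion and Future Work}

We determined which regular schedules make mSGD converge almost surely on all smooth losses, and we found the exact condition under which tame losses tolerate unbounded inertia. Several questions remain. The constant $\kappa_N$ is not explicit, so Theorem~\ref{thm3} covers $\alpha_n=1-c/n$ only when $c$ is large in terms of the dimension. Our necessity results concern regular schedules, and Theorem~\ref{thm3} leaves out inertia that oscillates between $0$ and $\infty$. It would also be useful to know how far higher noise moments relax \eqref{tamecond}.

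\begin{thebibliography}{99}
\bibitem[Barakat et al.(2021)]{Barakat} A. Barakat, P. Bianchi, W. Hachem and S. Schechtman. Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance. \emph{Electron. J. Stat.} 15, 2021. arXiv:2012.04002.
\bibitem[Browder(1960)]{Browder} F. Browder. On continuity of fixed points under deformations of continuous mappings. \emph{Summa Brasil. Math.} 4, 1960.
\bibitem[Cabot et al.(2009)]{Cabot} A. Cabot, H. Engler and S. Gadat. On the long time behavior of second order differential equations with asymptotically small dissipation. \emph{Trans. Amer. Math. Soc.} 361, 2009.
\bibitem[van den Dries(1998)]{Dries} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem[Fefferman and Shvartsman(2018)]{FS} C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. \emph{Geom. Funct. Anal.} 28, 2018. arXiv:1801.00325.
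\bibitem[Gadat et al.(2018)]{Gadat} S. Gadat, F. Panloup and S. Saadane. Stochastic heavy ball. \emph{Electron. J. Stat.} 12, 2018. arXiv:1609.04228.
\bibitem[Gitman et al.(2019)]{Gitman} I. Gitman, H. Lang, P. Zhang and L. Xiao. Understanding the role of momentum in stochastic gradient methods. \emph{NeurIPS}, 2019.
\bibitem[Haraux and Jendoubi(2013)]{Haraux} A. Haraux and M. A. Jendoubi. Asymptotics for a second order differential equation with a linear, slowly time-decaying damping term. \emph{Evol. Equ. Control Theory} 2, 2013.
\bibitem[Jin et al.(2022)]{Jin} R. Jin, Y. Xing and X. He. On the convergence of mSGD and AdaGrad for stochastic optimization. \emph{ICLR}, 2022.
\bibitem[Kurdyka(1998)]{Kurdyka} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier} 48, 1998.
\bibitem[Liu and Yuan(2022)]{Liu} J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. \emph{COLT}, 2022.
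\bibitem[Polyak(1964)]{Polyak} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.} 4, 1964.
\bibitem[Qiu et al.(2024)]{Qiu} J. Qiu, B. Ma and A. Milzarek. Convergence of SGD with momentum in the nonconvex case: a time window-based analysis. arXiv:2405.16954, 2024.
\bibitem[Robbins and Siegmund(1971)]{RS} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 1971.
\bibitem[Sebbouh et al.(2021)]{Sebbouh} O. Sebbouh, R. M. Gower and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. \emph{COLT}, 2021.
\bibitem[Vidyasagar(2025)]{Vidyasagar} M. Vidyasagar. Convergence of momentum-based optimization algorithms with time-varying parameters. arXiv:2506.11904, 2025.
\end{thebibliography}

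\appendix

\section{Appendix Outline}

Sections~\ref{appB}, \ref{appC} and \ref{appD} prove Theorems~\ref{thm1}, \ref{thm2} and \ref{thm3}. Each lists its auxiliary lemmas, outlines the argument, and then gives the proofs. We write $\nabla_n=\nabla g(\theta_n)$ and $\E_n=\E(\cdot\mid\mathcal F_{n-1})$. The positive constants $c,C$ do not depend on the iteration index and may change from line to line.

We use two other forms of \eqref{msgd}. The first is the moving average form \citep{Sebbouh}. Since $m_{n-1}=1+\alpha_nm_n$, the variables $d_n=\alpha_nm_nv_{n-1}$ and $z_n=\theta_n-d_n$ satisfy
\begin{equation}\label{zform}
z_{n+1}=z_n-\gamma_nG_n,\quad
d_{n+1}=\Big(1-\frac1{m_n}\Big)(d_n+\gamma_nG_n),\quad
\theta_{n+1}=\theta_n+\frac{z_{n+1}-\theta_n}{m_n}.
\end{equation}
The second is the mechanical form. Put
\[
h_n=\sqrt{\eps_n},\qquad a_n=\mu_n/h_n,\qquad \beta_n=\alpha_nh_{n-1}/h_n,\qquad p_n=-v_n/h_n .
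\]
For $n\ge2$,
\begin{equation}\label{pform}
p_n=\beta_np_{n-1}-h_nG_n,\qquad \theta_{n+1}=\theta_n+h_np_n,\qquad d_n=-m_nh_n\beta_np_{n-1}.
\end{equation}
We call $(\theta_n,p_{n-1})$ the state, $a_n$ the friction, and sums of the $h_k$ time. Expanding $\|p_n\|^2$ and applying Taylor's formula to $g$, we find that the energy $H_n=g(\theta_n)+\|p_{n-1}\|^2/2$ satisfies
\begin{equation}\label{energy}
\begin{gathered}
H_{n+1}-H_n=-\frac{1-\beta_n^2}{2}\|p_{n-1}\|^2-\beta_nh_np_{n-1}^\top\zeta_n+\omega_n,\\
\Big|\omega_n-\frac{h_n^2}2\big(\|\zeta_n\|^2-\|\nabla_n\|^2\big)\Big|\le\frac L2h_n^2\|p_n\|^2 .
\end{gathered}
\end{equation}

\section{Convergence of mSGD}\label{appB}

Assumption~\ref{assg} gives the standard bounds
\begin{equation}\label{smooth}
\|\nabla g(x)\|^2\le2Lg(x),\qquad g(x)\le2g(y)+L\|x-y\|^2 .
\end{equation}

\begin{lem}[\citealp{RS}]\label{lemRS}
Let $V_n,U_n,A_n,B_n$ be non-negative and $\mathcal F_{n-1}$-measurable, with $\E_nV_{n+1}\le(1+A_n)V_n-U_n+B_n$ for all large $n$. Almost surely on $\{\sum(A_n+B_n)<\infty\}$, the sequence $V_n$ converges and $\sum U_n<\infty$.
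\end{lem}

We also use that a martingale converges almost surely on the event that its conditional variances are summable.

\begin{lem}\label{lemreg}
A $\kappa$-regular schedule has $\sum\mu_n=\infty$, and for all large $n$:
\begin{enumerate}
\item[1)] $1/(1+\kappa)\le\mu_nm_n\le1/(1-\kappa)$. Hence $\gamma_n\asymp h_n/a_n$ and $\rho_n\asymp a_n^{-2}$.
\item[2)] $(1-\kappa)\mu_n\le1-\beta_n\le2\mu_n$.
\item[3)] For $k\ge n$, both $|\log(\mu_k/\mu_n)|$ and $|\log(h_k/h_n)|$ are at most $\frac\kappa{1-\kappa}\sum_{j=n+1}^k\mu_j$.
\item[4)] If $0\le k-n\le(1-\kappa)/(2\mu_n)$, then $\sum_{j=n+1}^k\mu_j\le1/2$.
\end{enumerate}
\end{lem}

We call the indices $k$ in 4) the \emph{window} of $n$. On it, $\mu_k,h_k,a_k,\gamma_k$ are comparable to their values at $n$. It contains at least $c/\mu_n$ indices and lasts a time at least $c/a_n$.

\subsection{Proof Outline of Theorem \ref{thm1}}

Step 1: For vanishing inertia, $g(z_n)+\|d_n\|^2$ is a Lyapunov function.

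Step 2: For bounded inertia we need the kinetic energy, but $H_n$ has a noise term of order $\eps_n$, which need not be summable. We therefore split the momentum into a gradient part and a noise part, and assign kinetic energy only to the first. Steps 1 and 2 prove Lemma~\ref{lemstab}.

Step 3: By Lemma~\ref{lemstab}, $z_n$ is an SGD sequence with a summable error, and $\theta_n-z_n\to0$.

\subsection{Proof of Lemma \ref{lemreg}}

Since $1/\mu_k\le\kappa k+C$, we have $\sum\mu_k=\infty$. Put $P_k=\alpha_{n+1}\cdots\alpha_k$, with $P_n=1$. Then
\[
\frac{P_k}{\mu_k}-\frac{P_{k+1}}{\mu_{k+1}}=P_k\Big(1+\frac1{\mu_k}-\frac1{\mu_{k+1}}\Big)\in\big[(1-\kappa)P_k,(1+\kappa)P_k\big].
\]
Thus $P_k/\mu_k$ decreases and $\sum P_k<\infty$. The limit of $P_k/\mu_k$ is zero because $\sum\mu_k=\infty$. Summing over $k\ge n$ gives 1). Part 2) follows from $\beta_n=(1-\mu_n)(1+t)$ with $|t|\le\kappa\mu_n$. The ratios $\mu_j/\mu_{j-1}$ and $h_{j-1}/h_j$ are within $\kappa\mu_j$ of $1$, which gives 3). In 4) we have $1/\mu_j\ge1/\mu_n-\kappa(j-n)\ge(1-\kappa)/\mu_n$ for $n\le j\le k$, and the bound follows. \qed

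\subsection{Proof of Lemma \ref{lemstab}}

Put $s_n=\gamma_n^2(1+g(\theta_n))$. By \eqref{smooth}, $\gamma_n^2\E_n\|G_n\|^2\le Cs_n$. From \eqref{zform}, the bound $\|\nabla g(z_n)-\nabla_n\|\le L\|d_n\|$ and Young's inequality,
\begin{align}
\E_ng(z_{n+1})&\le g(z_n)-\tfrac12\gamma_n\|\nabla_n\|^2+\tfrac12L^2\gamma_n\|d_n\|^2+Cs_n,\label{Z}\\
\E_n\|d_{n+1}\|^2&\le(1-1/m_n)\|d_n\|^2+\tfrac14\gamma_n\|\nabla_n\|^2+4\gamma_n\|d_n\|^2+Cs_n.\label{D}
\end{align}

\emph{Case 1).} Here $\gamma_n=\rho_n/m_n=o(1/m_n)$. For large $n$, the function $V_n=g(z_n)+\|d_n\|^2$ therefore satisfies
\[
\E_nV_{n+1}\le V_n-\|d_n\|^2/(2m_n)+C\gamma_n^2(1+V_n),
\]
where we used $g(\theta_n)\le CV_n$ from \eqref{smooth}. Lemma~\ref{lemRS} gives both claims.

\emph{Case 2).} Let $\delta=1-\kappa$ and write $v_n=u_n+\tilde v_n$, where
\[
u_n=\alpha_nu_{n-1}+\eps_n\nabla_n,\qquad \tilde v_n=\alpha_n\tilde v_{n-1}+\eps_n\zeta_n,\qquad u_0=v_0,\quad\tilde v_0=0 .
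\]
Note that $u_n$ is $\mathcal F_{n-1}$-measurable. Put $\tilde d_n=\alpha_nm_n\tilde v_{n-1}$, $y_n=\theta_n-\tilde d_n$ and $K_n=\|u_{n-1}\|^2/(2\eps_{n-1})$. As in \eqref{zform},
\[
y_{n+1}=y_n-u_n-\gamma_n\zeta_n,\qquad \tilde d_{n+1}=(1-1/m_n)(\tilde d_n+\gamma_n\zeta_n).
\]
For large $n$, Lemma~\ref{lemreg} and the identity $\|u_n-\eps_n\nabla_n\|^2=\alpha_n^2\|u_{n-1}\|^2$ give
\begin{align*}
\E_n\|\tilde d_{n+1}\|^2&\le(1-\delta\mu_n)\|\tilde d_n\|^2+Cs_n,\\
K_{n+1}-\nabla_n^\top u_n&\le\beta_n^2K_n\le(1-\delta\mu_n)K_n,\\
\E_ng(y_{n+1})&\le g(y_n)-\nabla_n^\top u_n+L\|\tilde d_n\|\|u_n\|+\tfrac L2\|u_n\|^2+Cs_n .
\end{align*}
Moreover $\|u_n\|^2\le4\eps_nK_n+2\eps_n^2\|\nabla_n\|^2$. Since $\eps_n/\mu_n^2$ is bounded and $\eps_n/\mu_n\to0$, for a large constant $A$ and all large $n$,
\begin{align*}
L\|\tilde d_n\|\|u_n\|+\tfrac L2\|u_n\|^2
&\le A\mu_n\|\tilde d_n\|^2+\Big(\frac{L^2}{4A\mu_n}+\frac L2\Big)\|u_n\|^2\\
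&\le A\mu_n\|\tilde d_n\|^2+\tfrac12\delta\mu_nK_n+Cs_n .
\end{align*}
Hence $V_n=g(y_n)+K_n+(2A/\delta)\|\tilde d_n\|^2$ satisfies $g(\theta_n)\le CV_n$ and
\[
\E_nV_{n+1}\le V_n-\tfrac12\delta\mu_nK_n-A\mu_n\|\tilde d_n\|^2+C\gamma_n^2(1+V_n).
\]
By Lemma~\ref{lemRS}, $g(\theta_n)$ is bounded and $\sum\mu_n(K_n+\|\tilde d_n\|^2)<\infty$. Finally, $\|d_n-\tilde d_n\|^2=2\beta_n^2\rho_nK_n\le CK_n$ and $1/m_n\le2\mu_n$. \qed

\subsection{Proof of Theorem \ref{thm1}}

In both cases $\gamma_n\le C/m_n$. Lemma~\ref{lemstab} therefore gives $\sum s_n<\infty$ and $\sum\gamma_n\|d_n\|^2<\infty$ almost surely. By \eqref{Z} and Lemma~\ref{lemRS}, $g(z_n)$ converges and $\sum\gamma_n\|\nabla_n\|^2<\infty$. By \eqref{D} and Lemma~\ref{lemRS}, $\|d_n\|^2$ converges. Its limit is zero because $\sum\gamma_n=\infty$. The gradients are bounded by \eqref{smooth}, so $g(\theta_n)$ converges too.

The series $\sum\gamma_n\zeta_n$ converges almost surely. Divide the large indices into consecutive blocks $I$ with $1\le\sum_I\gamma_n\le2$. Along the blocks,
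\[
\min_I\|\nabla_n\|\le\sum_I\gamma_n\|\nabla_n\|\le\Big(2\sum_I\gamma_n\|\nabla_n\|^2\Big)^{1/2}\to0 .
\]
By \eqref{zform}, the oscillation of $z_n$ over a block and the next index tends to zero. The same is true of $\theta_n=z_n+d_n$. Thus $\theta_{n+1}-\theta_n\to0$, and the Lipschitz condition gives $\nabla_n\to0$. \qed

\section{Necessity of the conditions}\label{appC}

In this section the schedule is regular and $N=1$. The examples extend to any dimension by adding a quadratic in the other coordinates.

\begin{lem}\label{lemquad}
If $\sum\min\{\gamma_n^2,\eps_n\}=\infty$, there is an independent centered noise of variance $1$ such that, for $g(\theta)=\theta^2/2$ and $\theta_1=v_0=0$, we have $\limsup|\theta_n|>0$ with probability at least $1/2$. If the series converges, then $\gamma_n\to0$.
\end{lem}

The remaining examples use a plateau between two wells. Let $W$ be an even function with $L$-Lipschitz derivative such that
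\[
W=0\ \text{on }[0,1],\qquad W'<0\ \text{on }(1,2],\qquad W(x)=\tfrac12(x-3)^2-1\ \text{for }x\ge2 .
\]
We can take $W$ to be $C^\infty$. We can also take it semi-algebraic, by putting $W(x)=-(x-1)^2/2$ on $[1,2]$. The function $W+1$ is coercive and satisfies Assumption~\ref{assg}, and $|W'|\ge1/2$ on $[2,5/2]$. Since $-W(x)=\int_1^x|W'|$ on $[1,2]$ and $W'(1)=0$, the Lipschitz condition gives
\begin{equation}\label{glaeser}
W'(x)^2\le-2LW(x)\qquad(-1\le x\le2).
\end{equation}

\begin{lem}\label{lemreturn}
Suppose $\gamma_n\to0$. There are constants $0<c_*<C_*$, depending only on $W$ and $\kappa$, with the following property. Fix $\bar x\in(-1,1)$ and $0<c_0\le c_*$, $C_0\ge C_*$. Let $n$ be large enough and $a_n$ small enough. Let
\[
\mathcal K\subseteq[-1,1]\times[c_0\sqrt{a_n},C_0\sqrt{a_n}]
\]
be a connected set of states at index $n$ that contains a state with $p_{n-1}\le c_*\sqrt{a_n}$ and one with $p_{n-1}\ge C_*\sqrt{a_n}$. Then, from some state in $\mathcal K$, the noise-free run on $W$ visits $(2,5/2)$, never goes below $\min\{\theta_n,\bar x\}$, and converges to $\bar x$.
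\end{lem}

On the plateau $z_k$ is constant, so by \eqref{zform} this run has $z_k=\bar x$ for all large $k$.

We will use the usual convergence of Euler's method in the following form. Consider the noise-free recursion \eqref{pform}, with a fixed Lipschitz force $-g'$, bounded initial states and a bounded time span. If $\max h_k\to0$ and $\sum|1-\beta_k|\to0$ over this span, then by Gronwall's inequality the states are uniformly within $o(1)$ of the solution of $\ddot x=-g'(x)$ with the same initial state.

\subsection{Proof Outline of Theorem \ref{thm2}}

Step 1: A summable effective step limits the distance traveled, and Lemma~\ref{lemquad} handles steps that are too large. This leaves the case of unbounded inertia with $\gamma_n\to0$.

Step 2: A ball launched from the plateau with too little energy stays in the well, and one with too much comes back past $\bar x$. Some intermediate launch stops at $\bar x$. This is Lemma~\ref{lemreturn}.

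Step 3: We place a ramp of height about $a_n$ under the resting ball, so that it rolls off at a prescribed index $n$. Repeating this gives infinitely many visits to the well.

\subsection{Proof of Lemma \ref{lemquad}}

Put $t_n=\min\{1,\gamma_n,h_n\}$, so that $\sum t_n^2=\infty$. We use the familiar device of rare large errors. Let the $\zeta_n$ be independent, equal to $\pm1/t_n$ with probability $t_n^2/2$ each, and zero otherwise. Almost surely infinitely many are non-zero. By linearity $\theta_k=-\sum_{n<k}A_{k,n}\zeta_n$ with deterministic coefficients. With $P_{i,j}=\alpha_{i+1}\cdots\alpha_j$,
\[
A_{n+\ell,n}=\eps_n\sum_{j=n}^{n+\ell-1}P_{n,j}-\sum_{i=n+1}^{n+\ell-1}\eps_iA_{i,n}\sum_{j=i}^{n+\ell-1}P_{i,j}.
\]
For large $n$ take $\ell=1+\lfloor(1-\kappa)/(2\max\{\mu_n,h_n\})\rfloor$. All summation indices lie in the window of $n$, so $P_{n,j}\ge1/2$ and $\eps_i\le C\eps_n$. Also $\eps_n(\ell-1)^2\le1$. It follows that $\max_{n<k\le n+\ell}|A_{k,n}|\ge c\eps_n\ell\ge ct_n$.

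Condition on the set of indices with $\zeta_n\ne0$. Given a large $n_0$, let $n$ be the first such index after $n_0$. Reversing the sign of $\zeta_n$ preserves the conditional law and changes a specific later iterate by at least $2c$. Hence $\mathbb P(\sup_{k>n_0}|\theta_k|\ge c)\ge1/2$. Let $n_0\to\infty$.

Now suppose the series converges and $\gamma_n\ge c$ along a subsequence. Along it $\eps_n\to0$, so the part of the series over the window of $n$ is at least $c\eps_n/\mu_n\ge c\gamma_n$. This contradicts convergence. \qed

\subsection{Proof of Lemma \ref{lemreturn}}

Write $a=a_n$ and $H_k=W(\theta_k)+p_{k-1}^2/2$. All asymptotic statements refer to $n\to\infty$, $a\to0$, and are uniform over $\mathcal K$. We have $h_k^2=o(\mu_k)$ and $p_k^2\le2p_{k-1}^2+2h_k^2W'(\theta_k)^2$. Hence \eqref{energy} gives, for all $k\ge n$,
\begin{equation}\label{loss}
\tfrac14(1-\kappa)\mu_kp_{k-1}^2\le H_k-H_{k+1}\le3\mu_kp_{k-1}^2+h_k^2W'(\theta_k)^2 .
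\end{equation}
The energy decreases, so $|p_k|\le2$ and all steps are $o(1)$. If $H_k<0$ and $\theta_k>1$ for some $k$, the run stays in $\{W<0\}$ and hence in $(1,\infty)$ forever. We then call it \emph{trapped}. Over any time span $O(a^{-1/2})$ starting at $n$, Lemma~\ref{lemreg} gives $\sum\mu_k=o(1)$, $a_k\sim a$ and $h_k=o(a)$.

\emph{The first trip.} Since $W'\le0$ on $[-1,2]$, the run moves right with speed at least $c_0\sqrt a/2$ and passes $2$ in time $O(a^{-1/2})$. By \eqref{loss} it loses energy $O(\sqrt a)$ on the way, so it arrives in the state $(2,1)+o(1)$. It then follows the arc $x(t)=3-\cos t+\sin t$, $0\le t\le3\pi/2$, up to $o(1)$, and returns below $2$ in the state $(2,-1)+o(1)$. By \eqref{loss}, the energy lost on this arc lies between $c_1a$ and $C_1a$, where $c_1,C_1$ depend only on $\kappa$.

After the arc, the run is non-increasing until it goes below $\bar x$ or is trapped. Indeed, suppose $\theta_k\in[\bar x,2]$ and $p_{k-1}\le0<p_k$. Then $\theta_k>1$ and $p_k\le h_k|W'(\theta_k)|$, so \eqref{glaeser} gives $H_{k+1}\le(1-Lh_k^2)W(\theta_k)<0$.

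\emph{Slow and fast launches.} Let $O$ be the set of states in $\mathcal K$ whose run goes below $\bar x$ after passing $2$. It is relatively open. Choose $c_*$ with $c_*^2/2<c_1$. A state with $p_{n-1}\le c_*\sqrt a$ is trapped at the end of the arc, so $O\ne\mathcal K$.

While $H_k\ge0$, $\theta_k\in[-1,2]$ and the elapsed time is $O(a^{-1/2})$, we have $W'(\theta_k)^2\le Lp_{k-1}^2$ by \eqref{glaeser}. Hence
\[
H_k-H_{k+1}\le C\mu_kp_{k-1}^2\le Ca\,h_{k-1}|p_{k-1}| .
\]
The last product $h_{k-1}|p_{k-1}|$ is the length of a step. The two monotone parts of the trip therefore cost at most $C_2a$ in total, with $C_2$ depending only on $W$ and $\kappa$. Choose $C_*$ with $C_*^2/2>1+C_1+C_2$. If $p_{n-1}\ge C_*\sqrt a$, induction on $k$ shows that $H_k\ge a$ throughout the trip. The speed on the way back is then at least $\sqrt{2a}$, and the run passes $\bar x$ in time $O(a^{-1/2})$. Thus $O\ne\emptyset$.

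\emph{The intermediate launch.} Since $\mathcal K$ is connected, some state in $\mathcal K\setminus O$ is a limit of states in $O$. Its run is not trapped, since nearby runs would then be trapped too, before returning to the plateau. So after the arc it decreases to a limit $x^*\ge\bar x$. By \eqref{zform} and \eqref{pform}, $z_k$ is then non-decreasing and $z_k\le\theta_k$. As $\sum1/m_k=\infty$, the last identity in \eqref{zform} shows that $z_k\to x^*$.

Suppose $x^*>\bar x$, and fix $k$ after the arc with $z_k>\bar x$. Nearby runs also have $z_k>\bar x$, and they stay above $\bar x$ from passing $2$ until index $k$. From then on, until they are trapped, their $z$ does not decrease and each iterate is a convex combination of the previous iterate and $z$. They therefore never go below $\bar x$, which contradicts the choice of the state. Hence $x^*=\bar x$. \qed

\subsection{Proof of Theorem \ref{thm2}}

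Sufficiency follows from Theorem~\ref{thm1} and \eqref{equiv}. Suppose \eqref{iff} fails.

If $\sum\gamma_n<\infty$, take $g(\theta)=\sqrt{1+\theta^2}$, no noise, $v_0=0$ and $\theta_1=1+\sum\gamma_n$. Then $\sum|v_n|\le\sum\gamma_n$, so $\theta_n\ge1$ for all $n$. If $\sum\min\{\gamma_n^2,\eps_n\}=\infty$, use Lemma~\ref{lemquad}. In the remaining case $\gamma_n\to0$. Moreover $\rho_n$ is unbounded, because otherwise $\gamma_n^2=\rho_n\eps_n$ would be summable and \eqref{iff} would hold. It thus suffices to construct a noise-free example when $\gamma_n\to0$ and $\liminf a_n=0$.

Take $W\in C^\infty$. Fix $\psi\in C^\infty$ with $\psi=1$ on $(-\infty,-1]$, $\psi=0$ on $[1,\infty)$, $\psi'<0$ on $(-1,1)$ and $\psi(0)=1/2$. Put $x_j=(1-2^{-j})/2$. All runs start from $\theta_1=v_0=0$. We construct smooth losses $g_j\ge W+1$ and indices $k_1<k_2<\cdots$ such that:
\begin{enumerate}
\item[(i)] $g_j=W+1$ on a neighborhood of $[x_j,\infty)$, and the run on $g_j$ converges to $x_j$;
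\item[(ii)] this run has $\theta_{k_i}\in(2,5/2)$ for $1\le i\le j$;
\item[(iii)] $\|g_{j+1}-g_j\|_{C^{j+2}}\le2^{-j}$.
\end{enumerate}
The limit $g$ is then $C^\infty$, is coercive and satisfies Assumption~\ref{assg}. Each iterate depends continuously on $g'$ in the uniform norm, so the run on $g$ has $\theta_{k_i}\in[2,5/2]$ and $|g'(\theta_{k_i})|\ge1/2$ for all $i$. Its states are bounded, because its energy eventually decreases, as in \eqref{loss}.

Start with $g_0=W+1$, and suppose $g_j$ is given. Choose $\eta\in(0,1/4)$ such that $g_j=W+1$ on $[x_j-3\eta,\infty)$ and $x_j+3\eta<x_{j+1}$. Choose $n_1$, larger than $k_1,\dots,k_j$ and large enough for Lemma~\ref{lemreg}, with $z_{n_1}=x_j$ and $|\theta_{n_1}-x_j|<\eta/4$. We look for
\[
g_{j+1}(x)=g_j(x)+\Delta\,\psi\Big(\frac{x-b}{w}\Big),\qquad |b-x_j|\le\eta,\quad \Delta_-\le\Delta\le\Delta_+ .
\]

To fix the constants, consider the solutions of $\ddot x=-\psi'(x)$ with $x(0)=0$ and $0\le\dot x(0)\le(2\|\psi'\|_\infty)^{1/2}$. There are $T,R$, depending only on $\psi$, such that $\dot x\le R-1$ at all times, while $x(t)\ge2$ and $\dot x(t)\ge1$ for $t\ge T$. Fix $0<w\le\eta/4$ with $9R^2TC_*w/c_*\le\eta$, and put
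\[
\Delta_-=c_*^2a_n/(4R^2),\qquad \Delta_+=16C_*^2a_n .
\]
Here $n$ is taken far out along a subsequence with $a_n\to0$. For all such parameters $(b,\Delta)$, condition (iii) holds, the conditions (ii) already obtained persist, and $\theta_{n_1},z_{n_1}$ are within $\eta/2$ of $x_j$.

\emph{Timing.} Continue each run from index $n_1$ using only the force of the new ramp,
\[
F_k=-(\Delta/w)\psi'\big((\theta_k-b)/w\big)\ge0 .
\]
For $b=x_j\pm\eta$ this auxiliary run stays within $\eta/2$ of $x_j$ and never meets the ramp. So the continuous function $\theta_n-b$ of $(b,\Delta)$ has opposite signs on two opposite sides of the parameter rectangle. The zero set of such a function contains a connected set $Z$ meeting the other two sides \citep{Browder}.

Let $(b,\Delta)\in Z$. Since $F_k\ge0$, the sequence $z_k$ does not decrease, so $\theta_k\ge x_j-\eta/2$. Also, once $p_k\ge0$ it remains so, and hence $\theta_k\le\max\{\theta_{n_1},\theta_n\}\le x_j+\eta$ for $n_1\le k\le n$. The auxiliary run is therefore the true run up to index $n$.

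Let $p^\circ=\beta_{n-1}\cdots\beta_{n_1}p_{n_1-1}$ be the value that $p_{n-1}$ would have without any force. In that motion $|d_k|$ does not increase, so \eqref{pform} gives $|p^\circ|\le Ca_n$. We have $p_{n-1}\ge p^\circ$. From $(p_k-h_kF_k)^2=\beta_k^2p_{k-1}^2$ we also get
\[
p_k^2\le\beta_k^2p_{k-1}^2+2F_k(\theta_{k+1}-\theta_k).
\]
The rightward steps before index $n$ with $F_k\ne0$ have total length at most $w$. Thus
\begin{equation}\label{launch}
p_{n-1}\ge-Ca_n,\qquad p_{n-1}^2\le Ca_n^2+2\|\psi'\|_\infty\Delta .
\end{equation}

\emph{Launch.} Let $n'$ be the first index with $\sum_{k=n}^{n'-1}h_k\ge Tw/\sqrt{\Delta_-}$. This time is $O(a_n^{-1/2})$, so $\sum_{k=n}^{n'}\mu_k\to0$ and $a_{n'}\sim a_n$. The variables $(\theta_k-b)/w$ and $p_k/\sqrt\Delta$ satisfy \eqref{pform} with loss $\psi$ and time steps $h_k\sqrt\Delta/w$. Their total time lies between $T$ and $8RTC_*/c_*+o(1)$. By \eqref{launch} and the convergence of Euler's method, the run remains in the region where $g_j$ is flat, and
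\[
b+w<\theta_{n'}\le b+\eta,\qquad \tfrac12\sqrt\Delta\le p_{n'-1}\le R\sqrt\Delta .
\]
As $(b,\Delta)$ ranges over $Z$, these states form a connected set to which Lemma~\ref{lemreturn} applies at index $n'$, with $\bar x=x_{j+1}$. Choose $(b,\Delta)$ corresponding to the state it provides. The continued run stays to the right of $b+w$, where $g_{j+1}=W+1$. It visits $(2,5/2)$ at some index $k_{j+1}$ and converges to $x_{j+1}$. This completes the induction. \qed

\section{Convergence of mSGD for tame losses}\label{appD}

\begin{lem}[{\citealp[Theorem 1.1]{FS}}]\label{lemFS}
Let $F$ assign a non-empty compact convex subset of $\R^N$ to each point of a metric space. Suppose the restriction of $F$ to any set of at most $2^N$ points has a $\lambda$-Lipschitz selection. Then $F$ has a $\Gamma_N\lambda$-Lipschitz selection, where $\Gamma_N$ depends only on $N$.
\end{lem}

For the next lemma, assume that the schedule is $\kappa$-regular with $\kappa\le1/2$, that $\inf\rho_n>0$, and that \eqref{tamecond} holds. Then $a_n$ is bounded and $\sum h_n^2/a_n<\infty$. Hence $\sum h_n^2<\infty$ and $\mu_n\to0$.

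Divide the large indices into blocks $I_i=[n_i,n_{i+1})$ with $1\le\sum_{I_i}\mu_n\le2$. Write $\bar a_i,\bar h_i$ for the values at $n_i$. By Lemma~\ref{lemreg}, $h_n$ and $a_n$ vary by at most an absolute factor on $I_i\cup\{n_{i+1}\}$, and
\begin{equation}\label{blocks}
\Big|\log\frac{\bar a_{i+1}}{\bar a_i}\Big|\le12\kappa,\qquad
\sum_{I_i}h_n\asymp\frac1{\bar a_i},\qquad
\sum_{I_i}\frac{h_n^2}{a_n}\asymp\frac{\bar h_i}{\bar a_i^2},
\end{equation}
with absolute constants. Put $D_i=\sum_{I_i}h_n\|p_{n-1}\|^2$.

\begin{lem}\label{lemnoise}
Under Assumptions~\ref{assg}--\ref{assn}, almost surely $H_n$ has a finite limit $H_\infty$, the series $\sum h_n\zeta_n$ and $\sum|\omega_n|/a_n$ converge, and
\[
R_i:=\max_{k\in I_i}\Big\|\sum_{n=n_i}^kh_n\zeta_n\Big\|=o(\sqrt{\bar a_i}),\qquad
M_i:=\max_{k\in I_i}\Big|\sum_{n=n_i}^k\beta_nh_np_{n-1}^\top\zeta_n\Big|=o\big(\bar a_i(1+D_i)\big).
\]
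\end{lem}

\subsection{Proof Outline of Theorem \ref{thm3}}

Step 1: By Lemma~\ref{lemnoise}, the energy gap $e_i=H_{n_i}-H_\infty$ falls by about $\bar a_iD_i$ over block $i$, up to $o(\bar a_i)$.

Step 2: Testing the recursion against the field of Lemma~\ref{lemfield} gives $|e_i|\le C\bar a_iD_i+o(\bar a_i)$.

Step 3: The friction varies more slowly than the gap, so $e_i=o(\bar a_i)$ and $D_i\to0$. This forces the momentum and the gradient to zero.

Step 4: If \eqref{tamecond} fails, the noise can launch the trip of Lemma~\ref{lemreturn} infinitely often.

\subsection{Proof of Lemma \ref{lemfield}}

We use three facts about o-minimal structures \citep{Dries}. A definable subset of $\R$ is a finite union of points and intervals. A definable family of non-empty sets has a definable selection. A definable function on $(0,e_0)$ is $C^1$ and monotone near $0$, and its derivative is definable.

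First, a bounded definable function $u$ on $(0,e_0)$ satisfies
\begin{equation}\label{germ}
eu'(e)\to0,\qquad |eu'(e)|\le2|u(e)|+o(e)\qquad(e\downarrow0).
\end{equation}
Indeed, $eu'(e)$ has a limit in $[-\infty,\infty]$, and a non-zero limit would make $u$ unbounded. The inequality is then clear if $u(0+)\ne0$ or if $u$ vanishes near $0$. Otherwise we may assume $u>0$ and $u'\ge0$ near $0$. If $u/e^2$ is non-increasing there, then $eu'\le2u$. If it is non-decreasing, then $u=O(e^2)$, so the limit of $u'$ is zero. This proves \eqref{germ}.

Replacing $(f,e)$ by $(-f,-e)$, we may assume $e>0$. Fix $\tau>0$, and for $x\in B$ define the compact convex set
\[
F_e(x)=\big\{y:\ \|y\|\le\eta,\ |\nabla f(x)^\top y-e|\le2|f(x)-e|+\tau e\big\}.
\]
We claim that, for all small $e$ and all $x_1,\dots,x_{2^N}\in B$, there are $y_i\in F_e(x_i)$ with
\begin{equation}\label{pair}
\|y_i-y_j\|\le2\|x_i-x_j\|+\tau e\qquad\text{for all }i,j.
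\end{equation}
The set of $e$ for which this fails is definable. If the claim is false, this set contains an interval $(0,e_0)$. After shrinking the interval, there are definable $C^1$ curves $x_i(e)\in B$ that admit no such vectors for any $e$ in it. Put $y_i=ex_i'(e)$, so that
\[
\nabla f(x_i)^\top y_i-e=e\,\frac{d}{de}\big(f(x_i(e))-e\big).
\]
Apply \eqref{germ} to $f(x_i(e))-e$ and to the coordinates of $x_i$ and $x_i-x_j$. For small $e$ it gives $y_i\in F_e(x_i)$ and \eqref{pair}, a contradiction.

Give $B$ the metric equal to $\|x-x'\|+\tau e$ for $x\ne x'$. By the claim and Lemma~\ref{lemFS}, $F_e$ has a selection that is $2\Gamma_N$-Lipschitz in this metric. Restrict it to a maximal subset $S\subseteq B$ whose points are at Euclidean distance at least $\tau e$ from each other. On $S$ it is $\Lambda$-Lipschitz in the Euclidean metric, with $\Lambda=4\Gamma_N$. Extend it to $\R^N$ with the same constant by Kirszbraun's theorem, and compose with the projection onto the ball of radius $\eta$. Call the result $X$.

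Every $x\in B$ is within $\tau e$ of a point of $S$. If $A=\max_B\|\nabla f\|$ and $\nabla f$ is $L$-Lipschitz, comparison with that point gives
\[
|\nabla f(x)^\top X(x)-e|\le2|f(x)-e|+(1+L+A\Lambda+2A)\tau e .
\]
It remains to take $\tau=1/\big(2(1+L+A\Lambda+2A)\big)$ at the outset. \qed

\subsection{Proof of Lemma \ref{lemnoise}}

By \eqref{energy} and \eqref{smooth}, $\E_n|\omega_n|\le Ch_n^2(1+H_n)$. Lemma~\ref{lemRS} shows that $H_n$ converges. Consequently $\sum h_n\zeta_n$ converges, and $\sum\E_n|\omega_n|/a_n<\infty$. Applying Lemma~\ref{lemRS} to the partial sums gives $\sum|\omega_n|/a_n<\infty$.

Since $H_n$ is almost surely bounded, it suffices to prove the last two claims with $\zeta_n$ replaced in the sums by $\zeta_n\mathbf 1\{H_n\le K\}$, for each integer $K$. These variables have uniformly bounded conditional variance. Doob's inequality gives $\sum_i\E R_i^2/\bar a_i\le C\sum h_n^2/a_n<\infty$, which proves the claim for $R_i$.

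For an integer $l\ge0$, keep in the martingale defining $M_i$ only the terms with $\sum_{j=n_i}^nh_j\|p_{j-1}\|^2\le2^l$. This condition is $\mathcal F_{n-1}$-measurable, and the stopped martingale has variance at most $C\bar h_i2^l$. If $l$ is the least such integer with $D_i\le2^l$, then no term is removed and $1+D_i\ge2^{l-1}$. For $\eta>0$, Kolmogorov's inequality therefore gives
\[
\mathbb P\big(M_i>\eta\bar a_i(1+D_i)\big)\le\sum_{l\ge0}\frac{C\bar h_i2^l}{\eta^2\bar a_i^24^{l-1}}\le\frac{C\bar h_i}{\eta^2\bar a_i^2}.
\]
This is summable in $i$ by \eqref{blocks}, and the Borel--Cantelli lemma finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm3}}

\emph{Sufficiency.} By Lemma~\ref{lemnoise}, $g(\theta_n)$ is almost surely bounded, so the run is bounded if $g$ is coercive. Fix a run that satisfies the conclusions of Lemma~\ref{lemnoise} and stays in a ball $B$. The rest of the argument is deterministic. In it, $c$ and $C$ depend only on $N$, while $o(\cdot)$ may depend on the run.

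Put $e_i=H_{n_i}-H_\infty$, so that $e_i\to0$, and put $P=\sup\|p_n\|$. We have $\mu_n/4\le(1-\beta_n^2)/2\le2\mu_n$ and $\mu_n=a_nh_n$. Summing \eqref{energy} and using Lemma~\ref{lemnoise}, we obtain
\begin{align}
e_{i+1}&\le e_i-c\bar a_iD_i+o(\bar a_i),\label{drop}\\
\max_{n\in I_i}|H_n-H_{n_i}|&\le C\bar a_iD_i+o(\bar a_i).\label{osc}
\end{align}

Fix $\eta\in(0,1]$. For large $i$ with $e_i\ne0$, let $X$ be the field given by Lemma~\ref{lemfield} for $f=g-H_\infty$ and $e=e_i$. Write $X_n=X(\theta_n)$. By \eqref{pform},
\[
h_n\nabla_n^\top X_n=\big(p_{n-1}^\top X_n-p_n^\top X_{n+1}\big)+p_n^\top(X_{n+1}-X_n)-(1-\beta_n)p_{n-1}^\top X_n-h_n\zeta_n^\top X_n .
\]
We sum over $I_i$ and bound the four sums on the right in absolute value. The first telescopes and is at most $2\eta P$. The second is at most $\Lambda\sum_{I_i}h_n\|p_n\|^2\le CD_i+o(1)$. The third is at most $4\eta P$. By summation by parts and the Cauchy--Schwarz inequality, the fourth is at most
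\[
R_i\Big(1+\Lambda\sum_{I_i}h_n\|p_n\|\Big)\le R_i\Big(1+C\sqrt{(1+D_i)/\bar a_i}\Big)=o(1+D_i).
\]
On the other hand, $f(\theta_n)-e_i=H_n-H_{n_i}-\|p_{n-1}\|^2/2$. Lemma~\ref{lemfield}, \eqref{blocks} and \eqref{osc} now give
\[
\frac{|e_i|}2\sum_{I_i}h_n\le\Big|\sum_{I_i}h_n\nabla_n^\top X_n\Big|+2\sum_{I_i}h_n|f(\theta_n)-e_i|\le CD_i+6\eta P+o(1).
\]
Since $\eta$ is arbitrary, $|e_i|\le C\bar a_iD_i+o(\bar a_i)$, and this also holds when $e_i=0$. Together with \eqref{drop}, it yields $\lambda\in(0,1)$, depending only on $N$, such that
\begin{equation}\label{hyper}
e_{i+1}\le e_i-\lambda|e_i|+o(\bar a_i).
\end{equation}

Choose $\kappa_N\le1/2$ so that $\sigma:=\exp(12\kappa_N)<1+\lambda$. By \eqref{blocks} and \eqref{hyper}, the positive parts satisfy
\[
e_{i+1}^+/\bar a_{i+1}\le(1-\lambda)\sigma\,e_i^+/\bar a_i+o(1).
\]
As $(1-\lambda)\sigma<1$, we get $e_i^+=o(\bar a_i)$. Inequality \eqref{hyper} also gives $e_{i+1}\le(1+\lambda)e_i+o(\bar a_i)$. Iterating it forward and using $e_k\to0$,
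\[
-e_i\le o(\bar a_i)\sum_{k\ge0}\Big(\frac{\sigma}{1+\lambda}\Big)^k=o(\bar a_i).
\]
Thus $e_i=o(\bar a_i)$, and \eqref{drop} implies $D_i\to0$.

Finally, for large $n$ let $T_n$ be the set of $k\ge n$ with $t_k:=\sum_{j=n}^kh_j\le1$. Since $\sum_{T_n}\mu_k\le\sup_ka_k$, this set meets a bounded number of blocks. Hence
\[
\sum_{T_n}h_k\big(\|p_{k-1}\|^2+\|p_k\|^2\big)\to0 .
\]
It follows that $\max_{T_n}\|\theta_k-\theta_n\|\to0$ and $\sum_{T_n}\mu_k\|p_{k-1}\|\to0$. As $\sum h_k\zeta_k$ converges, \eqref{pform} gives $p_k=p_{n-1}-t_k\nabla_n+o(1)$ uniformly on $T_n$. Comparing the sum above with its Riemann integral, we obtain
\[
\int_0^1\|p_{n-1}-t\nabla_n\|^2\,dt\to0 .
\]
Therefore $p_n\to0$ and $\nabla_n\to0$. In particular $g(\theta_n)\to H_\infty$ and $\theta_{n+1}-\theta_n\to0$, so the run is convergent.

\emph{Necessity.} Suppose $\sum h_n^2/a_n=\infty$. Since $\gamma_n^2=\rho_n\eps_n\ge c\eps_n$, Lemma~\ref{lemquad} settles the case $\sum h_n^2=\infty$. Otherwise $\gamma_n\to0$, and for all $a_0>0$ and $n_0$,
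\begin{equation}\label{eligible}
\sum_{n\ge n_0,\ a_n\le a_0}h_n^2/a_n=\infty .
\end{equation}
Take $g=W+1$ with $W$ semi-algebraic, and $\theta_1=v_0=0$. Say that the run is \emph{at rest} if $z_n=0$ and $|\theta_n|\le1/2$. Without noise, a run at rest remains so. By \eqref{pform}, it has $\beta_n|p_{n-1}|\le Ca_n$.

Fix $n_0$ large and $a_0$ small, and suppose the run is at rest at an index $n$ appearing in \eqref{eligible}. Apply Lemma~\ref{lemreturn} at index $n+1$, with $\bar x=0$, to the states $(\theta_n+h_np,\,p)$ with $c_*\sqrt{a_{n+1}}\le p\le C_*\sqrt{a_{n+1}}$. Apply its mirror image as well. We obtain values $p^+>0>p^-$ of $p_n$, both of size comparable to $\sqrt{a_n}$, from which the noise-free run visits $\{|g'|\ge1/2\}$ and later comes to rest again. They are produced by the noise values
\[
\zeta^\pm=(\beta_np_{n-1}-p^\pm)/h_n,
\]
which have opposite signs and size comparable to $\sqrt{a_n}/h_n$.

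Let $\zeta_n=\zeta^\pm$ with conditional probability $h_n/(\sqrt{a_n}\,|\zeta^\pm|)$, and let $\zeta_n=0$ otherwise. These probabilities are comparable to $h_n^2/a_n\asymp\gamma_nh_n$, so their sum is below $1$. The conditional mean is zero, and the conditional variance is $h_n(|\zeta^+|+|\zeta^-|)/\sqrt{a_n}\le C$. After a non-zero value, keep the noise zero until the trip is over and the run is at rest. Keep it zero at indices outside \eqref{eligible} as well. Only finitely many histories are possible at each index, so these choices are measurable.

By \eqref{eligible}, a run at rest is almost surely launched again. Hence $|g'(\theta_n)|\ge1/2$ infinitely often, almost surely. \qed

\end{document}
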